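# How Many Coalitions Are Needed? Sparse Collaboration in Altruistic Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Letting groups of $k$ out of $n$ agents jointly minimize the system cost improves the price of anarchy of a congestion game, but the known guarantees require all $\binom nk$ groups to collaborate. We ask how many groups are needed when they must be chosen before the game is known. For polynomial latencies of fixed degree with non-negative coefficients, and $n$ at least a constant, $O(\varepsilon^{-2}(n/k)^2\log n)$ random groups recover a $1-\varepsilon$ fraction of the benefit of having all groups. When $k/n$ is below a constant depending on the degree, any fixed fraction of the benefit requires $\Omega((n/k)^2\log n/\log(n/k))$ groups as $n$ grows. When $k/n\to\alpha\in(0,1)$, $\Theta(\log n)$ groups are necessary and sufficient to come within a sufficiently small constant of the $k$-strong price of anarchy. For affine latencies, we also find the exact limit of the best guarantee attainable with a growing but sub-logarithmic number of groups. It equals $3$, the value without collaboration, if and only if $\alpha\le 2/5$.

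## I. Introduction

The operator of a vehicle fleet or computing network can often let some agents plan their actions together. Each such group needs a communication channel and a procedure for reaching a joint decision. The cost of a collaborative architecture therefore depends on the number of its groups as well as their size.

In affine congestion games, the price of anarchy is $5/2$ when agents are selfish [3] and $3$ when each agent minimizes the system cost [4], [5]. Ferguson, Paccagnan, Pradelski, and Marden [1] showed that the latter guarantee improves when agents optimize in groups. Their model allows any collection of groups, and their bounds concern the collection of all groups of at most $k$ agents. For polynomial latencies, a constant improvement requires $k$ proportional to $n$ (Proposition 1). That collection is then exponentially large.

This work treats the collection of groups as a design variable. For polynomial latencies of any fixed degree, we show that $O((n/k)^2\log n)$ groups give nearly the whole improvement, simultaneously in all games (Theorem 1). If $k/n$ is small, reducing this number by a factor of order $\log(n/k)$ loses nearly the whole improvement, however the groups are chosen (Theorem 2). If $k/n$ tends to any constant in $(0,1)$, the number needed for a near-optimal guarantee is $\Theta(\log n)$ (Theorem 3). For affine latencies, we solve the design problem asymptotically below this logarithmic scale (Theorem 4). There, groups containing $40\%$ of the population give no improvement in the limit.

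*Related Work -* The closest works are [1] and its companion on resource allocation [2]. Both introduce general collaboration sets and then analyze the complete one through linear programs. Our certificates extend their coalitional smoothness inequalities, which build on [6], to asymmetric weights. That such inequalities are exact follows from the usual primal-dual method [7], [8]. The linear program for unilateral deviations in Lemma 2 is of the kind used in [5].

Restricted coalitions have been studied for self-interested agents arranged in a partition [9], [10] or in the cliques of a social network [11]. In those works the coalitions are given. Recent papers compute the price of anarchy under an information network [12] and minimize such a network for a known game [13]. Their links determine what an agent observes, and deviations remain unilateral. We know of no earlier bounds on the number of groups needed for a given price of anarchy.

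Two ideas come from combinatorics. Theorem 1 uses the principle behind small almost-independent sample spaces [14]. The last step of Theorem 2 adapts the entrywise-power rank argument of Welch [15] and Alon [16]. Alon's theorem does not apply directly, because each group also enables all of its subgroups and the relevant matrix can have full rank.

## II. Preliminaries

We fix an integer $d\ge1$ and write $D=d+1$ and $[n]=\{1,\dots,n\}$. The letters $c$ and $K$ denote positive constants that depend only on $d$ unless stated otherwise. Their values may change between occurrences.

### A. Collaboration Sets

Each agent $i\in N=[n]$ chooses a strategy $s_i$ from a finite set, and the joint strategy $s$ has system cost $C(s)\ge0$. A *collaboration set* $\mathcal H$ is a family of subsets of $N$, called groups. A non-empty set $S\subseteq N$ is *admissible* if it is a singleton or is contained in a group.

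**Definition 1.** A joint strategy $s$ is an $\mathcal H$-*equilibrium* if $C(s)\le C(s'_S,s_{-S})$ for every admissible $S$ and every joint strategy $s'$.

This is the altruistic collaborative equilibrium of [1], with unilateral moves always allowed. Subgroups are admissible because a group may leave some members' strategies unchanged. Every minimizer of $C$ is an equilibrium.

### B. Polynomial Congestion Games

A strategy is a set of resources, and $|s|_e$ is the number of agents using resource $e$. The system cost is
$$C(s)=\sum_e|s|_e\,\ell_e(|s|_e),$$
where each $\ell_e$ is a polynomial of degree at most $d$ with non-negative coefficients.

Let $\mathrm{PoA}(\mathcal H)$ be the least $\lambda$ such that $C(s)\le\lambda C(s')$ for every such game on $N$, every $\mathcal H$-equilibrium $s$, and every $s'$. When $\mathcal H$ consists of all $k$-sets, this is the $k$-strong price of anarchy $\mathrm{SPoA}_k$. Our object of study is
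$$\mathrm{PoA}(n,k,m)=\min\{\mathrm{PoA}(\mathcal H):\ |\mathcal H|\le m,\ \ |\Gamma|\le k\text{ for all }\Gamma\in\mathcal H\}\ \ge\ \mathrm{SPoA}_k .$$

### C. Efficiency Certificates

After splitting resources, each has cost $\theta x^p$ at load $x$, with weight $\theta\ge0$ and $p\in[D]$. Given $s$ and $s'$, a resource has *label* $\omega=(p,P,Q)$, where $P$ and $Q$ are its sets of users in $s$ and $s'$. We always write $a=|P|$ and $b=|Q|$, and call $(p,a,b)$ its *type*. When the agents in $S$ switch to $s'$, its cost changes by $\theta f_\omega(S)$, where
$$f_\omega(S)=(a-|P\cap S|+|Q\cap S|)^p-a^p .$$
Conversely, any weighted list of labels defines a game in which each agent has the two strategies $s_i$ and $s_i'$. A zero-cost resource can be added to avoid empty strategies.

A $\lambda$-*certificate* for $\mathcal H$ is a weighting $\mu\ge0$ of the admissible sets such that
$$a^p+\sum_S\mu(S)f_\omega(S)\le\lambda b^p\qquad\text{for every label }\omega. \tag{1}$$

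**Lemma 1.** $\mathrm{PoA}(\mathcal H)$ is the least $\lambda$ for which $\mathcal H$ has a $\lambda$-certificate.

*Proof.* Summing (1) over the weighted resources gives $C(s)\le\lambda C(s')$ at any equilibrium $s$. The dual of minimizing $\lambda$ subject to (1) is to maximize $\sum_\omega\theta_\omega a^p$ over $\theta\ge0$, subject to $\sum_\omega\theta_\omega b^p=1$ and $\sum_\omega\theta_\omega f_\omega(S)\ge0$ for all admissible $S$. This program is feasible. Each feasible point is a game with $C(s')=1$ in which $s$ is an equilibrium, so strong duality proves the claim. ∎

Put $R_T(\mu)=\sum_{S\supseteq T}\mu(S)$ and $R_{ij}=R_{\{i,j\}}(\mu)$. The matrix $R=\sum_S\mu(S)\mathbf 1_S\mathbf 1_S^\top$ is positive semidefinite with non-negative entries. The labels $(1,\{i\},\emptyset)$ and $(1,\emptyset,\{i\})$ show that every $\lambda$-certificate satisfies
$$1\le R_{ii}\le\lambda. \tag{2}$$

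**Lemma 2.** There are constants $\Lambda$, $\nu\ge1$, $\kappa>0$ and an integer $r\ge2$, depending only on $d$, for which the following hold with $h=2r$.

(a) Every label satisfies
$$a^p+\nu\sum_{i}f_\omega(\{i\})\le\Lambda b^p-r^{-d}\,|P\cap Q|\,b^{p-1}.$$

(b) For every $\lambda$-certificate and all distinct agents $i_1,\dots,i_h$,
$$\Lambda-\lambda+\kappa R_{i_1i_2}\le(\Lambda+\kappa)\sum_{x<y,\ (x,y)\ne(1,2)}R_{i_xi_y}. \tag{3}$$

*Proof.* Let $g_p(a,b)=b((a+1)^p-a^p)-a(a^p-(a-1)^p)$. For $p\ge2$, the leading homogeneous part of $a^p+g_p-2b^p$ is $a^p+pa^{p-1}(b-a)-2b^p$. This is at most $-b^p$ by convexity, and equals $(1-p)a^p$ when $b=0$. It is therefore negative on the non-negative quadrant away from the origin. Also $a+g_1=b$. Hence there is $r\ge2$ such that $a^p+g_p\le2b^p$ whenever $p\in[D]$ and $\max(a,b)>r$.

Let $(\Lambda,\nu)$ be an optimal solution of
$$\min_{\lambda,\ \nu\ge0}\ \lambda\quad\text{s.t.}\quad a^p+\nu g_p(a,b)\le\lambda b^p\qquad(p\in[D],\ \ a,b\in\{0,\dots,r\}). \tag{4}$$
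The program is feasible with $\nu=1$ and $\lambda$ large. The types $(1,1,0)$ and $(2,1,1)$ give $\nu\ge1$ and $\Lambda\ge1+2\nu$.

(a) If $p=1$ or $\max(a,b)>r$, then
$$a^p+\nu g_p\le\nu(a^p+g_p)\le(\Lambda-1)b^p.$$
This suffices, since $\sum_if_\omega(\{i\})\le g_p$ by convexity. In the remaining cases, second differences of $x^p$ are at least $2$. Thus $\sum_if_\omega(\{i\})\le g_p-2|P\cap Q|$, and we use (4) together with $b^{p-1}\le r^d$.

(b) Duality for (4) gives weights $\theta\ge0$ on types with
$$\sum\theta b^p=1,\qquad\sum\theta g_p\ge0,\qquad\sum\theta a^p=\Lambda.$$
We may assume that some type with $a\ge2$ and $p\ge2$ has positive weight. Indeed, all other types satisfy $a^p+g_p\le(2^D-1)b^p$, so otherwise $\Lambda\le2^D-1$. For $D\ge3$ this is impossible, because unit weight on $(D,2,1)$ is dual feasible and has value $2^D$. For $D=2$, we may instead use weights $2/3$ on $(2,2,1)$ and $1/3$ on $(2,1,1)$, which are feasible and have value $3$.

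Split $i_1,\dots,i_h$ into two halves of size $r$, with $i_1$ and $i_2$ in the same half. Spread each type's weight evenly over the labels of that type having $P$ in either half and $Q$ in the other. The resulting game has $C(s)=\Lambda$ and $C(s')=1$.

Let $\Delta(S)\ge-\Lambda$ be the change in cost when $S$ switches. By symmetry, $\Delta(\{i_x\})=h^{-1}\sum\theta g_p\ge0$. A resource contributes to
$$\Delta(\{i_1,i_2\})-\Delta(\{i_1\})-\Delta(\{i_2\})$$
only if both agents lie in $P$ or both lie in $Q$. It then contributes a weighted second difference of $x^p$, and at least one contribution is positive. So $\kappa:=\Delta(\{i_1,i_2\})>0$, and every $S$ satisfies
$$\Delta(S)\ge\kappa\,\mathbb 1[i_1,i_2\in S]-(\Lambda+\kappa)\sum_{x<y,\ (x,y)\neq(1,2)}\mathbb 1[i_x,i_y\in S].$$
Summing (1) over this game gives $\Lambda+\sum_S\mu(S)\Delta(S)\le\lambda$, and (3) follows. ∎

We assume $n\ge h$ from now on. Lemmas 1 and 2 show that $\Lambda=\mathrm{SPoA}_1$, the price of anarchy without collaboration.

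## III. Sparse Collaboration

Define the *benefit* of a collaboration set by $B(\mathcal H)=\Lambda-\mathrm{PoA}(\mathcal H)\ge0$, and let $B_k=\Lambda-\mathrm{SPoA}_k$. In this section, $\alpha=k/n$. We first determine how much benefit is available.

**Proposition 1.** For $2\le k\le n$, we have $c\alpha\le B_k\le K\alpha$.

*Proof.* Take an optimal certificate. By (2) and $|S|\le k$, the average off-diagonal entry of $R$ is at most $\Lambda\alpha$. Averaging (3) gives the upper bound.

For the lower bound, let $s$ be an equilibrium for all $k$-sets. Let $\psi_z$ be the mean of $C(s'_S,s_{-S})$ over sets $S$ of size $z$. Apply Lemma 2(a) to the pair of joint strategies $(s'_S,s_{-S})$ and $s'$. The agents of $Q\cap S$ use the resource in both, so averaging over $S$ gives
$$\psi_z+\nu(n-z)(\psi_{z+1}-\psi_z)\le(\Lambda-r^{-d}z/n)\,C(s').$$
Divide by $n-z$, sum over $0\le z<k$, and use $\psi_z\ge\psi_0$ for $z\le k$. The weights $1/(n-z)$ increase with $z$, so the weighted mean of $z$ is at least $(k-1)/2\ge k/4$. Hence $C(s)\le(\Lambda-r^{-d}\alpha/4)\,C(s')$. ∎

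**Theorem 1.** Let $2\le k\le n$ and $\varepsilon\in(0,1)$. Form $\mathcal H$ by drawing
$$m\ge K\varepsilon^{-2}(n/k)^2\ln n$$
independent uniformly random $k$-sets. With probability at least $1-1/n$, we have $B(\mathcal H)\ge(1-\varepsilon)B_k$.

**Theorem 2.** There is $c_0=c_0(d)>0$ with the following property. If $2\le k\le c_0n$ and $\mathcal H$ consists of
$$m\le c_0\,(n/k)^2\,\frac{\ln n}{\ln(n/k)}$$
groups of size at most $k$, then $B(\mathcal H)\le B_k/\sqrt n$.

The exponent $2$ does not depend on the degree. The cost couples up to $d+1$ agents at a time, and covering all sets of that size would take order $(n/k)^{d+1}$ groups or more. To recover the benefit, however, the weights $R_T$ of these sets only need to be correct up to a small multiple of $k/n$.

*Proof of Theorem 1:*

**Sampling a certificate.** Let $\mu$ be an optimal certificate for all $k$-sets. By averaging, take it to be invariant under permutations of $N$. For a uniformly random $k$-set $\Gamma$, define
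$$\mu_\Gamma(S)=\mu(S)\,\frac{\mathbb 1[S\subseteq\Gamma]}{\Pr[S\subseteq\Gamma]}\qquad(1\le|S|\le k),$$
so that $\mathbb E\mu_\Gamma=\mu$. Symmetry and (2) give $R_{\{i\}}(\mu_\Gamma)\le\Lambda/\alpha$. Hence $0\le R_T(\mu_\Gamma)\le\Lambda/\alpha$ for every non-empty $T$. This variable vanishes unless $T\subseteq\Gamma$. Its variance is therefore at most $\Lambda^2/\alpha$ if $|T|=1$, and at most $\Lambda^2$ if $|T|\ge2$.

Let $\hat\mu$ be the mean of $\mu_\Gamma$ over the $m$ sampled groups, and let $0<\delta\le3^{-D}/2$. By Bernstein's inequality, each of the bounds
$$|R_T(\hat\mu)-R_T(\mu)|\le\begin{cases}\delta,&|T|=1,\\ \delta\alpha,&2\le|T|\le D\end{cases} \tag{5}$$
fails with probability at most $2\exp(-m\delta^2\alpha^2/(3\Lambda^2))$. There are at most $n^D$ such sets. So (5) holds for all of them with probability at least $1-1/n$ once $m\ge K\delta^{-2}\alpha^{-2}\ln n$.

**Correcting individual weights.** The singleton errors in (5) may exceed the whole benefit, so we remove them exactly. Let $\mu^\circ$ be $(1-\delta)\mu$ plus weight $\delta\nu$ on every singleton. By Lemma 2(a), this is a $\lambda^\circ$-certificate for all $k$-sets, with $\lambda^\circ=\Lambda-(1-\delta)B_k$.

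Let $\mu'$ be $(1-\delta)\hat\mu$ plus weight
$$\delta\nu+(1-\delta)\big(R_{\{i\}}(\mu)-R_{\{i\}}(\hat\mu)\big)\ge0$$
on each singleton $\{i\}$. Then $\mu'$ is supported on sets admissible for $\mathcal H$. The values $R_T(\mu')$ and $R_T(\mu^\circ)$ agree when $|T|=1$ and differ by at most $\delta\alpha$ when $2\le|T|\le D$.

**Bounding the error.** The function $f_\omega$ is a multilinear polynomial of degree at most $D$ in the indicators $\mathbb 1[i\in S]$, with no constant term. The absolute values of its coefficients sum to at most $(2a+b)^p\le3^D(a^p+b^p)$. With $\xi=3^D\delta\alpha\le1/2$, it follows that
$$(1-\xi)a^p+\sum_S\mu'(S)f_\omega(S)\le(\lambda^\circ+\xi)b^p.$$
Thus $\mathrm{PoA}(\mathcal H)\le(\lambda^\circ+\xi)/(1-\xi)\le\lambda^\circ+4\Lambda\xi$. Proposition 1 now gives $B(\mathcal H)\ge(1-K\delta)B_k$, and we take $\delta=c\varepsilon$. ∎

*Proof of Theorem 2:*

Write $B=B(\mathcal H)$ and $\ell=\ln n/\ln(1/\alpha)$, and fix an optimal certificate $\mu$. The constants below do not depend on $c_0$. Since $n\ge2/c_0$, we may assume that $n$ is large.

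Suppose first that $\ell<8$. A random pair of agents shares a group with probability at most $m\alpha^2\le8c_0$. For small $c_0$, there are therefore $h$ agents no two of whom share a group. Then (3) gives $B=0$.

Now let $\ell\ge8$ and $t=\lfloor\ell/8\rfloor\ge\ell/16$. We will prove
$$B\le K\alpha^{-2t}/n. \tag{6}$$
This suffices, because $\alpha^{-2t}\le n^{1/4}$ and $B_k\ge c\alpha\ge cn^{-1/8}$ then give $B/B_k\le Kn^{-5/8}$. We may assume $B\ge4\Lambda/n$.

**Pair weights are bounded by their average.** Define
$$\rho=\frac{\mathbf 1^\top R\mathbf 1}{n^2},\qquad W=\{i:(R\mathbf 1)_i\le2\rho n\},\qquad\sigma=\frac{\mathbf 1_W^\top R\mathbf 1_W}{n^2}.$$
Markov's inequality gives $|W|\ge n/2$. For distinct $i,j\in N$, set $(i_1,i_2)=(i,j)$ and average (3) over distinct $i_3,\dots,i_h\in W\setminus\{i,j\}$. This gives
$$B+R_{ij}\le K\left(\frac{(R\mathbf 1_W)_i+(R\mathbf 1_W)_j}{n}+\sigma\right). \tag{7}$$
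Sum over ordered pairs $i\ne j$ and divide by $n^2$. Using (2), $B\ge4\Lambda/n$, and Cauchy–Schwarz for $R$, we obtain
$$B/4+\rho\le K\,\mathbf 1^\top R\mathbf 1_W/n^2\le K\sqrt{\rho\sigma}.$$
Together with (7), this gives a constant $K_1\ge1$ such that
$$\rho\le K_1\sigma,\qquad B\le K_1\sigma,\qquad R_{ij}\le K_1\sigma\quad(i,j\in W,\ i\ne j). \tag{8}$$
If $\sigma<2\Lambda/n$, then (6) follows. Assume otherwise.

**Extracting a matrix of rank at most $m$.** Assign each admissible non-singleton to one group containing it. For each group $\Gamma$, let $R^\Gamma$ be the sum of $\mu(S)\mathbf 1_{S\cap W}\mathbf 1_{S\cap W}^\top$ over the sets assigned to it. Put
$$y_\Gamma=\frac{R^\Gamma\mathbf 1}{\sqrt{\mathbf 1^\top R^\Gamma\mathbf 1}},$$
with $y_\Gamma=0$ if $R^\Gamma=0$. This vector is non-negative and supported on $\Gamma\cap W$. Cauchy–Schwarz gives $y_\Gamma y_\Gamma^\top\preceq R^\Gamma$.

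For $i\in W$, let $v_i=(y_\Gamma(i))_{\Gamma\in\mathcal H}\in\mathbb R^m_{\ge0}$. The Gram matrix $V$ of these vectors satisfies $V\preceq R|_{W\times W}$. Singletons have total weight at most $\Lambda n$, so
$$\Big\|\sum_{i\in W}v_i\Big\|^2=\sum_\Gamma\mathbf 1^\top R^\Gamma\mathbf 1\ge\sigma n^2-\Lambda n\ge\sigma n^2/2 .$$

Let $Z=\{i\in W:\|v_i\|^2\ge\sigma/(8\alpha)\}$. Each coordinate is non-zero for at most $k$ agents. Therefore
$$\Big\|\sum_{i\in W\setminus Z}v_i\Big\|^2\le k\sum_{i\in W\setminus Z}\|v_i\|^2\le\sigma n^2/8 .$$
By the triangle inequality,
$$\sigma n^2/8\le\Big\|\sum_{i\in Z}v_i\Big\|^2\le\mathbf 1_Z^\top R\mathbf 1_Z\le2\rho n|Z|.$$
With (8), this gives $|Z|\ge n/(16K_1)$.

**Comparing moments.** For $i\in Z$, set $u_i=v_i/\|v_i\|$. Let
$$M_z=|Z|^{-2}\sum_{i,j\in Z}\langle u_i,u_j\rangle^z,\qquad M_0=1.$$
For each integer $z\ge0$, the matrix $(\langle u_i,u_j\rangle^z)_{i,j\in Z}$ is positive semidefinite, with non-negative entries and unit diagonal. Take its trace inner product with both sides of $V|_{Z\times Z}\preceq R|_{Z\times Z}$. By (2) and (8),
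$$\frac{\sigma}{8\alpha}M_{z+1}\le K_1\sigma M_z+\frac{\Lambda}{|Z|}.$$
Thus $M_{z+1}\le K_2\alpha\,(M_z+1/(\sigma n))$, where $K_2=128\Lambda K_1$. For $c_0\le1/(2K_2)$, induction yields
$$M_{2t}\le(K_2\alpha)^{2t}+\frac1{\sigma n}. \tag{9}$$

The Gram matrix of the symmetric tensors $u_i^{\otimes t}$ has trace $|Z|$ and rank at most $\binom{m+t-1}{t}$. Cauchy–Schwarz on its eigenvalues gives
$$M_{2t}\ge\binom{m+t-1}{t}^{-1}\ge\left(\frac{t}{e(m+t)}\right)^t\ge2(K_2\alpha)^{2t}.$$
The last step holds for small $c_0$, because $m+t\le(16c_0+c_0^2)\,t\alpha^{-2}$. Comparing with (9) gives $\sigma\le\alpha^{-2t}/n$. Now (8) proves (6). ∎

## IV. Collaboration Among Few Large Groups

We next consider groups containing a constant fraction of the agents. As a baseline, we record the affine value for the complete collaboration set, which is computed numerically in [1]. Let $\gamma=(k-1)/(n-1)$. A *2-design* is a family of $k$-sets that covers every pair of agents the same positive number of times.

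**Proposition 2.** Let $d=1$ and $2\le k\le n$. Then $\mathrm{SPoA}_k=3-2\gamma$, and every 2-design attains this value. If some pair of agents shares no group of $\mathcal H$, then $\mathrm{PoA}(\mathcal H)=3$.

*Proof.* Weight the groups of a 2-design equally, so that $R_{ii}=1$ and $R_{ij}=\gamma$ for $i\ne j$. The left side of (1) equals $b$ when $p=1$. When $p=2$, it is at most
$$a^2+2a(b-a)+(1-\gamma)(a+b)+\gamma(a-b)^2=\gamma b^2+(1-\gamma)(a^2+g_2).$$
Since $3b^2-a^2-g_2=2b(b-1)+(a-b)(a-b-1)\ge0$, we have a $(3-2\gamma)$-certificate. The same inequality shows that unit weights on singletons form a $3$-certificate.

For the lower bound, give weight $1/(n-1)$ to each label $(2,\{i\},\{j\})$ with $i\ne j$, and weight $2(1-\gamma)$ to each $(2,\{i\},\emptyset)$. Then $C(s)/C(s')=3-2\gamma$. A switch by $z\le k$ agents changes the cost by $2z(\gamma-\frac{z-1}{n-1})\ge0$. The same construction on just two agents, with $\gamma=0$, proves the last claim. ∎

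For example, take affine latencies and $n=q^2+q+1$ agents, with $q$ a prime power. The $n$ lines of a projective plane give exactly the guarantee of all groups of size $q+1$. Any $n-1$ groups of that size leave a pair uncovered and give no benefit.

In the remaining results, $n\to\infty$ and $k/n\to\alpha\in(0,1)$. Constants may now depend on $\alpha$.

**Theorem 3.** For every $d\ge1$ and $\alpha\in(0,1)$, there is $\varepsilon_0>0$ such that, if $k/n\to\alpha$ and $2^m=o(n)$, then for all large $n$,
$$\mathrm{PoA}(n,k,m)\ge\mathrm{SPoA}_k+\varepsilon_0 .$$
Consequently, for each fixed $\varepsilon\in(0,\varepsilon_0)$, the least $m$ with $\mathrm{PoA}(n,k,m)\le\mathrm{SPoA}_k+\varepsilon$ is $\Theta(\log n)$.

**Theorem 4.** Let $d=1$. Suppose that $k/n\to\alpha\in(0,1)$, $m\to\infty$, and $2^m=o(n)$. Then
$$\mathrm{PoA}(n,k,m)\to\lambda^\star(\alpha)=\min_{j\in\{0,1,2,\dots\}}\lambda_j(\alpha),\qquad\lambda_j(\alpha)=1+\frac{2(1-\alpha)(2j^2+4j+1)}{2j+1+\alpha(2j^2+2j-1)}.$$
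The index $j$ attains the minimum when $\alpha_j\le\alpha<\alpha_{j+1}$, where $\alpha_j=2j^2/(2j^2+2j+1)$. In particular, $\lambda^\star(\alpha)=3$ if and only if $\alpha\le2/5$.

If instead $m/\log n\to\infty$, the affine limit is $3-2\alpha$, by Theorem 1 and Proposition 2. The table compares the two limits.

| $\alpha$ | $1/4$ | $2/5$ | $1/2$ | $8/13$ |
|---|---|---|---|---|
| $m/\log n\to\infty$ | $5/2$ | $11/5$ | $2$ | $23/13$ |
| $m\to\infty$ and $2^m=o(n)$ | $3$ | $3$ | $23/9$ | $19/9$ |

Ferguson et al. [1] ask how much collaboration altruistic agents need to outperform selfish ones. The answer depends on the number of groups. To beat $5/2$ in the limit, the first regime needs $\alpha>1/4$. The second needs $\alpha>19/37$, so groups must be allowed to contain a majority of the agents.

Both lower bounds use the following partition. Call two agents *twins* if they belong to the same groups. There are at most $2^m$ twin classes. Choose an integer $\tau\to\infty$ with $2^m\tau=o(n)$, and cut the classes into *cells* $U_1,\dots,U_L$ of size $\tau$. Only $o(n)$ agents are left over, and $L\to\infty$.

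Let $\hat\alpha=k/(L\tau)$, so $\hat\alpha\to\alpha$. For an admissible set $S$, put $q_u=|S\cap U_u|/\tau$, and use a bar for averages over cells. For large $n$, the set $S$ meets at most $\hat\alpha L$ cells. With Cauchy–Schwarz, this gives
$$\bar q\le\hat\alpha,\qquad\bar q^{\,2}\le\hat\alpha\,\overline{q^2}. \tag{10}$$

*Proof of Theorem 3:*

The second claim follows from the first and Theorem 1. For the first, let $\mathcal H$ be optimal and let $\mu$ be a $\lambda$-certificate with $\lambda=\mathrm{PoA}(\mathcal H)$. By Proposition 1, we may assume $B(\mathcal H)\ge B_k/2\ge c$. Averaging $\mu$ over permutations of $N$ gives a $\lambda$-certificate $\tilde\mu$ for all $k$-sets. We will improve it by a constant.

**Averaging over cells.** For a fixed type $(p,a,b)$, let
$$\phi(q,q')=\mathbb E\big(\mathrm{Bin}(a,1-q)+\mathrm{Bin}(b,q')\big)^p-a^p,$$
where the binomials are independent. We claim that
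$$a^p+\sum_S\mu(S)\,\frac1{L^2}\sum_{u,v}\phi(q_u,q_v)\le\lambda b^p+o(1), \tag{11}$$
and that every label $\omega$ of this type satisfies
$$\sum_S\tilde\mu(S)f_\omega(S)\le\sum_S\mu(S)\phi(\bar q,\bar q)+o(1). \tag{12}$$

To see this, extend $\sum_S\mu(S)f_\omega(S)$ to lists $P,Q$ with repetitions, counted with multiplicity. This quantity is bounded, since by (2) the sets meeting the lists have total weight at most $(a+b)\Lambda$. Events of probability $o(1)$ therefore affect its mean by $o(1)$.

For (11), choose $u$ and $v$ independently, and sample $P$ from $U_u$ and $Q$ from $U_v$ with replacement. All sampled agents are distinct with probability $1-o(1)$, in which case (1) applies.

For (12), sampling distinct agents from $N$ differs by $o(1)$ in total variation from sampling independently from the union of the cells. This proves (12) when $P\cap Q=\emptyset$. An agent of $P\cap Q$ contributes the constant $1$ to the load in place of two Bernoulli variables of total mean $1$. By Jensen's inequality, this only lowers the expectation.

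**A preliminary lower bound.** Put $\beta=1-\alpha$ and $\bar\lambda=1+\beta(2^D-2)$. We show that, for large $n$,
$$\lambda\ge\bar\lambda+c. \tag{13}$$
Let $\xi_1=\sum_S\mu(S)\bar q-1$ and $\xi_2=\sum_S\mu(S)\bar q(\hat\alpha-\bar q)$. Both are non-negative and bounded, by (2) and (10).

For the type $(D,1,1)$, the function $\phi$ is affine in each argument and $\phi(q,q)=(2^D-2)q(1-q)$. So (11) gives
$$\lambda\ge\bar\lambda+\beta(\xi_1+\xi_2)-o(1).$$

For the type $(D,2,1)$, replace $\mathrm{Bin}(2,1-q)$ by $2\,\mathrm{Bin}(1,1-q)$. This changes $\phi$ by at most $Kq(1-q)$. The new function is affine in each argument, with diagonal value
$$q\big[1-2^D+(1-q)(3^D-2^D-1)\big].$$
By (10), $\overline{q(1-q)}\le\bar q(\hat\alpha-\bar q)/\hat\alpha$. Since $3^D-2^D-1\ge2^D$, inequality (11) gives
$$\lambda\ge\bar\lambda+2\beta-K(\xi_1+\xi_2)-o(1).$$
The two bounds together imply (13).

**Slack in the symmetric certificate.** We show that every label with $a\ge2$ and $p\ge2$ satisfies
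$$\lambda b^p-a^p-\sum_S\tilde\mu(S)f_\omega(S)\ge c(a+b)^p. \tag{14}$$

When a uniformly random set of $qn$ agents switches, the load lies in $[0,a+b]$. It has mean $a+q(b-a)$ and variance at most $2q(a+b)$. We also have
$$(1-q)a^p+qb^p-(a+q(b-a))^p\ge q(1-q)|a-b|^p.$$
This is immediate when $\min(a,b)=0$, and the left side does not decrease when $a$ and $b$ increase equally. Taylor's theorem at the mean load therefore gives
$$\mathbb Ef_\omega\le q\big[b^p-a^p-(1-q)|a-b|^p+p^2(a+b)^{p-1}\big].$$
By (2), $\sum_S\tilde\mu(S)|S|/n\in[1,\lambda]$. Hence the left side of (14) is at least
$$(\lambda-1)\min(a,b)^p+(1-k/n)|a-b|^p-\Lambda p^2(a+b)^{p-1}.$$
In view of (13), this proves (14) once $a+b$ exceeds a constant.

Finitely many types remain. For these, $\phi$ is convex in $q'$. Moreover $\partial_q^2\phi\ge4$, because this derivative is $a(a-1)$ times a mean second difference of $x^p$. By (10),
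$$\frac1{L^2}\sum_{u,v}\phi(q_u,q_v)-\phi(\bar q,\bar q)\ge2\big(\overline{q^2}-\bar q^{\,2}\big)\ge2(1/\hat\alpha-1)\,\bar q^{\,2}.$$
Averaging (3) over agents in the cells gives $\sum_S\mu(S)\bar q^{\,2}\ge cB(\mathcal H)-o(1)\ge c$. Now (11) and (12) prove (14).

**Improving the certificate.** Let $\mu^*$ weight all $k$-sets equally, with $R_{ii}=1$ and $R_{ij}=\gamma$ for $i\ne j$. Write $E_\omega=a^p+\sum_S\mu^*(S)f_\omega(S)$.

If $p=1$, or if $a\le1$ and $P\subseteq Q$, convexity gives $E_\omega\le b^p$. If $P=\{i\}$ and $i\notin Q$, separate the cases $i\in S$ and $i\notin S$. Convexity in $|Q\cap S|$ then gives
$$E_\omega\le\gamma b^p+(1-\gamma)\big((b+1)^p-1\big)\le\big(1+(1-\gamma)(2^D-2)\big)b^p=(\bar\lambda+o(1))\,b^p.$$

All other labels satisfy (14). They also satisfy $E_\omega\le(1+D)(a+b)^p$, since each switching agent of $P\cup Q$ changes the cost by at most $p(a+b)^{p-1}$.

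For a small constant $\delta>0$, the mixture $(1-\delta)\tilde\mu+\delta\mu^*$ is therefore a certificate for all $k$-sets, with value $(1-\delta)\lambda+\delta\bar\lambda+o(1)$. By (13), $\mathrm{SPoA}_k\le\lambda-c$. ∎

*Proof of Theorem 4:*

Write
$$g=g_2(a,b)=2a(b-a)+a+b,\qquad G_\alpha=b^2-a^2+2(1-\alpha)ab.$$
For an integer $j\ge0$, let
$$Z_j=2j+1+\alpha(2j^2+2j-1)>0,\qquad w=\frac{1-\alpha}{Z_j},\qquad t=\frac{2j(j+2)}{Z_j}.$$
These satisfy $w+t-1=2j(j+1)w$, $(1-\alpha)t=2j(j+2)w$, and $\lambda_j(\alpha)=1+2w+2(1-\alpha)t$. Setting $x=a-b$ and $y=b-jx$, a comparison of coefficients gives
$$\lambda_j(\alpha)b^2-a^2-wg-tG_\alpha=w\big[2y(y-1)+(2j+1)x(x-1)\big]. \tag{15}$$
The right side is non-negative for all integers $a,b$. It vanishes when $(a,b)$ is $(1,1)$, $(j+1,j)$, or $(j+2,j+1)$.

**Proof of upper bound.** Fix a large integer $M$, and let $z=\lceil\alpha M\rceil-1$ and $\alpha'=(z-1)/(M-1)$. Partition $N$ into $M$ nearly equal blocks, and take all unions of $z$ blocks as groups. For large $n$, there are at most $m$ groups and each has at most $k$ agents.

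Take $w$ and $t$ as above, with $\alpha'$ in place of $\alpha$. Give weight $w$ to every singleton and weight $t/\binom{M-1}{z-1}$ to every group. Then $R_{ii}=w+t$, and each off-diagonal entry of $R$ is $t$ or $t\alpha'$.

For a label with $p=2$, put $a'=|P\setminus Q|$ and $b'=|Q\setminus P|$. Expanding the square gives
$$\sum_S\mu(S)f_\omega(S)\le2(w+t)a(b-a)+w(a'+b')+t\big[(a-b)^2+2(1-\alpha')a'b'\big]\le wg+tG_{\alpha'}.$$
So (15) verifies (1) with $\lambda=\lambda_j(\alpha')$. Evaluating (15) at $(1,0)$ and $(0,1)$ gives $1\le w+t\le\lambda_j(\alpha')$, which verifies (1) for $p=1$. Letting $M\to\infty$ shows that $\limsup\mathrm{PoA}(n,k,m)\le\lambda_j(\alpha)$ for every $j$.

**Proof of lower bound.** Choose $j$ with $\alpha_j\le\alpha<\alpha_{j+1}$, and now fix $\alpha'\in(\alpha,\alpha_{j+1})$. For an integer $i\ge0$, put weight $1$ on the pair $(a,b)=(i+1,i)$ and weight $1/2$ on $(1,1)$. The weighted sum of $g$ is $0$, and that of $G_{\alpha'}$ is
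$$(2i^2+2i+1)(\alpha_i-\alpha').$$
This changes sign between $i=j$ and $i=j+1$. Some convex combination $\theta$ of these two weightings therefore has $\sum\theta g=\sum\theta G_{\alpha'}=0$. It is supported on zeros of the right side of (15), so
$$\sum\theta a^2=\lambda_j(\alpha')\sum\theta b^2>0. \tag{16}$$

Given any $\mathcal H$ with at most $m$ groups of size at most $k$, form its cells. For each $(a,b)$, choose a uniformly random ordered pair of distinct cells. Let $P$ be a uniform $a$-subset of the first and $Q$ a uniform $b$-subset of the second. Distribute the weight $\theta(a,b)$ over the labels $(2,P,Q)$ according to this law.

Fix an admissible $S$, and let $X=|P\cap S|$ and $Y=|Q\cap S|$. Then $\mathbb EX=a\bar q$ and
$$\mathbb EX(X-1)\ge a(a-1)\Big(\overline{q^2}-\frac{\bar q}{\tau-1}\Big),$$
and the same holds for $Y$ with $b$ in place of $a$. The mean of $q_uq_v$ over $u\ne v$ is at most $\bar q^{\,2}$. So (10) gives $\mathbb EXY\le\alpha'ab\,\overline{q^2}$ for large $n$. Since $f_\omega(S)=2a(Y-X)+(Y-X)^2$, we obtain
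$$\mathbb Ef_\omega(S)\ge\bar q\,g+\overline{q^2}\,(G_{\alpha'}-g)-\bar q\,\frac{a^2+b^2}{\tau-1}.$$
After summing with weights $\theta$, the first two terms vanish. The system cost thus changes by at least $-\eta\bar q$, where $\eta=\sum\theta(a^2+b^2)/(\tau-1)\to0$.

Add the labels $(2,\emptyset,\{i\})$ for all agents $i$ in cells, with equal weights totaling $\eta$. They add $\eta\bar q$ to the change in cost, so $s$ becomes an $\mathcal H$-equilibrium. By (16),
$$\mathrm{PoA}(\mathcal H)\ge\frac{\sum\theta a^2}{\sum\theta b^2+\eta}\longrightarrow\lambda_j(\alpha').$$
Letting $\alpha'\downarrow\alpha$ matches the upper bound and shows that this $j$ attains the minimum.

Finally, $\lambda_0\equiv3$ and $\alpha_1=2/5$. The function $\lambda_1(\alpha)=1+\frac{14(1-\alpha)}{3(1+\alpha)}$ equals $3$ at $\alpha=2/5$ and is smaller for larger $\alpha$. ∎

## Conclusion

We studied how many groups an operator must enable to obtain the benefit of collaboration in altruistic congestion games with polynomial latencies of fixed degree. When groups contain a fixed fraction of the agents, logarithmically many are necessary and sufficient to approach the $k$-strong guarantee. With a sub-logarithmic number of groups, the limiting affine guarantee cannot improve until that fraction exceeds $2/5$.

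For $k=o(n)$, our bounds differ by a factor of order $\log(n/k)$, and we have not closed this gap. The analogue of the exact curve in Theorem 4 for $d\ge2$ is also open. Our results count groups and do not address the time needed to compute group responses or to reach an equilibrium.
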